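# Short Proofs of Approximation Ratios for the Multi-Depot Capacitated Arc Routing Problems

Claude

*Autonomous unpublished manuscript*

**Abstract:** Yu, Liao, and Yang proved that the Multi-depot Capacitated Arc Routing Problem (MCARP) on undirected graphs can be approximated within $2+(2-2/Q)\alpha_0$, and within $1+(2-1/Q)\alpha_0$ for equal demands. Here $Q$ is the vehicle capacity and $\alpha_0$ is the ratio of a given algorithm for the rural postman problem. First, we prove both ratios by one short averaging argument in which every vehicle returns the way it came. The proof needs no single-depot theorem, no reduction to metric costs, and no repair of routes. Second, we recover their ratios for the nonfixed destination version, with $Q\geqslant2$ in the case of general demands. Third, for infinite capacity and $k\geqslant2$ depots, we show that a single algorithm has ratio $2-1/k$, where they combined two algorithms to obtain $2-1/(2k+1)$.

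**Key words:** approximation algorithm; multi-depot; arc routing problem; tour partition; rural postman problem

## 1 Introduction

In the Capacitated Arc Routing Problem (CARP) of Golden and Wong [1], the edges of an undirected graph carry costs and demands. Vehicles of capacity $Q$ must serve all demands along closed walks from a depot, at minimum total cost. Placing the demands on vertices gives the Capacitated Vehicle Routing Problem (CVRP). In the multi-depot versions, the MCARP and the MCVRP, a vehicle may start at any depot but must return to that same depot.

Haimovich and Rinnooy Kan [2] approximated the equal-demand CVRP by partitioning one tour and averaging over the offsets of the partition. Altinkemer and Gavish [3] handled general demands by partitioning with half the capacity and then reassigning the split demands. Gupta et al. [4], working with stochastic demands, used a random offset with the full capacity, and gave a separate trip to each customer at which the vehicle runs short.

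For the CARP, Jansen [5] applied tour partitioning to an $\alpha_0$-approximate rural postman tour under the triangle inequality, and van Bevern et al. [6] removed that assumption by a reduction. One may take $\alpha_0=3/2$ [7], and Li et al. [8] recently obtained a smaller value.

For the MCVRP, Li and Simchi-Levi [9] first built routes that may end at a different depot and then repaired them. Harks et al. [10] obtained ratio 4 by splitting a spanning forest, joining each part to its nearest depot, and doubling. With heavier tools, including weighted matroid parity, Zhao and Xiao [11] reached $10/3$ for equal demands and $3.792$ in general. For the traveling salesman problem with $k\geqslant 2$ depots, Xu et al. [12] proved ratio $2-1/k$, and Zhao et al. [13] proved $1+1/\sqrt2$. These multi-depot results are stated for demands on vertices.

The first constant ratios for the MCARP are due to Yu et al. [14]. Their main theorem (Theorem 2 in Ref. [14]) gives ratio $2+(2-2/Q)\alpha_0$ in general and $1+(2-1/Q)\alpha_0$ for equal demands. Its proof contracts the depots, solves the nonfixed destination problem using the reduction of Ref. [6] and the two partition bounds of Ref. [5], and repairs the routes as in Ref. [9].

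In this paper, we prove that theorem directly, for all $Q$ and $\alpha_0$, without any of these results. We cut a tour into pieces and drive each piece out and back from one depot. Depot contraction [9], the lower bounds [2, 5], the offset rule [2, 4], and doubling a part attached to one depot [10] are all known ideas. Our contribution is to combine them so that the routes are feasible from the start and both ratios, including the terms in $1/Q$, follow from one computation. We also give short proofs of the other two theorems of Ref. [14] on general graphs, the second with a better ratio. Its results on line graphs are not considered.

Section 2 fixes the notation, and Section 3 contains the whole proof of the main theorem. Sections 4 and 5 treat nonfixed destinations and infinite capacity, respectively.

## 2 Preliminary

**Definition 1** An instance of the MCARP consists of an undirected multigraph $G=(V,E)$, a depot set $D\subseteq V$, an integer capacity $Q\geqslant1$, and, for each edge $e$, a cost $c(e)\geqslant0$ and a demand $d(e)\in\{0,1,\ldots,Q\}$. The edges of positive demand are *required* and form the set $R$. A solution is a family of routes, each a closed walk through a depot. Every required edge is served by one route that traverses it, and no route serves more than $Q$ units of demand. The total cost is to be minimized.

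**Definition 2** In the nonfixed destination MCARP, a route may be any walk whose two ends are depots.

**Definition 3** The Multi-depot Rural Postman Problem (MRPP) is the MCARP without the capacity constraint.

We assume that $G$ is connected, since components can be treated separately. In the *equal-demand* problem, all required edges have demand 1. A common demand $\delta$ reduces to this case on replacing $Q$ by $\lfloor Q/\delta\rfloor$, which does not increase any ratio below.

We write $Z^*$ for the optimal value with fixed destinations, $Z_n^*$ for that with nonfixed destinations, and $Z^A$ for the cost of the output of algorithm $A$. Costs of walks and multigraphs count edges with multiplicity. The graph $G'$ arises from $G$ by identifying all depots into one vertex $o$ and keeping all edges. Let $r(v)$ be the distance from $v$ to its nearest depot, which is also its distance to $o$ in $G'$.

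The rural postman problem asks for a cheapest closed walk traversing a given set of edges. We fix any polynomial-time algorithm for it and denote its ratio by $\alpha_0$. Finally, we set
$$\beta=1\ \text{ for the equal-demand problem},\qquad \beta=2\ \text{ for the general problem}.$$

## 3 Fixed Destination MCARP

Algorithm 1 numbers the units of demand along a rural postman tour and starts a new vehicle at every edge containing one of every $Q$-th unit.

> **Algorithm 1** $OB$ (out and back)
>
> **Step 1:** Use the rural postman algorithm to find a closed walk $W$ in $G'$ that starts at $o$ and traverses all required edges. (To force a visit to $o$, temporarily attach to it a required edge of cost zero.) Select one traversal of each required edge for service, and write
> $$W=P_1,e_1,P_2,e_2,\ldots,P_m,e_m,P_{m+1},$$
> where $e_i$ is served from $u_i$ to $v_i$, and the possibly empty walks $P_i$ serve nothing. Choose the direction of $W$ so that $\sum_i r(u_i)\leqslant\sum_i r(v_i)$.
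>
> **Step 2:** Put $d_i=d(e_i)$, $s_0=0$, and $s_i=d_1+\cdots+d_i$. The *units* of $e_i$ are the integers $s_{i-1}+1,\ldots,s_i$. Given a residue $\theta$ modulo $Q$, call $e_i$ *marked* if one of its units is congruent to $\theta$.
>
> **Step 3:** Delete $P_{m+1}$ and cut $W$ at every visit to $o$. For each marked $e_i$, delete $P_i$ and cut just before $e_i$. If $\beta=2$, also cut just after $e_i$. Call the remaining nonempty walks *pieces*.
>
> **Step 4:** For each piece, send a vehicle to its first vertex along a shortest path from the nearest depot. The vehicle follows the piece and then retraces its entire walk.
>
> **Step 5:** Output the cheapest solution over all residues $\theta$.

As $\theta$ increases cyclically, the set of marked edges changes only when $\theta$ reaches one of $s_0+1,\ldots,s_m+1$. It suffices to try these $m+1$ residues, so the running time is polynomial.

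Every residue gives a feasible solution. No piece has $o$ as an inner vertex, so each piece is a walk in $G$, and its vehicle ends where it started. The units served by a piece are consecutive integers. If $\beta=2$, the piece is a single marked edge or has no unit congruent to $\theta$. If $\beta=1$, only its first unit can be congruent to $\theta$. In all cases it serves at most $Q$ units.

Put $\rho_i=r(u_i)+c(e_i)+r(v_i)$. The two standard lower bounds take the following form.

**Lemma 1** For $Z\in\{Z^*,Z_n^*\}$, we have $c(W)\leqslant\alpha_0Z$ and $\sum_i d_i\rho_i\leqslant QZ$.

**Proof** In $G'$, the optimal routes join into one closed walk of cost $Z$ through $o$ and all required edges. This gives the first bound. A route that serves $e_i$ costs at least $\rho_i$. Hence the sum of $d_i\rho_i$ over the edges served by one route is at most $Q$ times its cost. Summing over the optimal routes gives the second bound. ■

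**Lemma 2** $Z^{OB}\leqslant\big(\beta+(2-\beta/Q)\alpha_0\big)Z^*$.

**Proof** Let $L=\sum_{i=1}^m\big(c(P_i)+c(e_i)\big)\leqslant c(W)$. A piece $P$ with first vertex $v$ gives a route of cost $2c(P)+2r(v)$. Each piece starts at a depot, or just before a marked edge, or, if $\beta=2$, just after a marked edge. So the solution for $\theta$ costs at most
$$2L+\sum_{e_i\text{ marked}}x_i,\qquad\text{where } x_i=2\big(r(u_i)+(\beta-1)r(v_i)-c(P_i)\big).$$
Exactly $d_i$ of the $Q$ residues mark $e_i$, so averaging gives $Z^{OB}\leqslant2L+\frac1Q\sum_i d_ix_i$. Now
$$\sum_i d_ix_i\leqslant\beta\sum_i d_i\big(r(u_i)+r(v_i)-c(P_i)\big)=\beta\sum_i d_i\big(\rho_i-c(e_i)-c(P_i)\big)\leqslant\beta(QZ^*-L).$$
The first inequality is an equality for $\beta=2$. For $\beta=1$ it follows from $d_i=1$, the direction of $W$, and $c(P_i)\geqslant0$. The last inequality uses Lemma 1 and $d_i\geqslant1$. Thus
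$$Z^{OB}\leqslant\beta Z^*+(2-\beta/Q)L.$$
Since $2-\beta/Q\geqslant0$ and $L\leqslant\alpha_0Z^*$, the lemma follows. ■

Taking $\beta=2$ and $\beta=1$ gives Theorem 2 of Ref. [14].

**Theorem 1** For every $Q\geqslant1$, the MCARP can be approximated in polynomial time within $2+(2-2/Q)\alpha_0$, and the equal-demand MCARP within $1+(2-1/Q)\alpha_0$.

**Remark 1** The repair step in Refs. [9, 14] is charged one extra copy of the tour. Algorithm 1 spends that copy at the outset on the return journeys. A piece then needs a depot at one end only, so there are never two depots to reconcile. No walk is shortcut and no demand is split, which is why the metric reduction and the halved capacity also disappear.

## 4 Nonfixed Destination MCARP

The same marked edges give the ratios for nonfixed destinations. A vehicle now leaves its piece for the nearest depot instead of turning back.

> **Algorithm 2** $NF$
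>
> **Step 1:** Construct $W$ as in Algorithm 1, and replace each $P_i$ by a shortest path in $G'$ with the same ends.
>
> **Step 2:** Given $\theta$, mark the edges as before. For each marked $e_i$, replace $P_i$, and also $P_{i+1}$ if $\beta=2$, by a shortest walk through $o$ with the same ends. Cut the result into routes at every visit to $o$.
>
> **Step 3:** Output the cheapest solution over all residues $\theta$.

Each route is a walk in $G$ between two depots. The capacity constraint and the running time are checked as in Section 3. Below, $W$ is the walk at the end of Step 1, for which Lemma 1 still holds.

**Lemma 3** If $Q\geqslant\beta$, then $Z^{NF}\leqslant\big(\beta+(1-\beta/Q)\alpha_0\big)Z_n^*$.

**Proof** Put $v_0=u_{m+1}=o$. Rerouting $P_i$ through $o$ adds $t_i=r(v_{i-1})+r(u_i)-c(P_i)$ to the cost. The triangle inequality for distances in $G'$ gives $0\leqslant t_i\leqslant2\min\{r(v_{i-1}),r(u_i)\}$, and summation gives $\sum_{i=1}^{m+1}t_i=\sum_i\rho_i-c(W)$.

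Marking $e_i$ therefore adds at most $y_i=t_i+(\beta-1)t_{i+1}\leqslant2\rho_i$. As $d_i=1$ whenever $\beta=1$, we obtain
$$\sum_i d_iy_i=\sum_i y_i+\sum_i(d_i-1)y_i\leqslant\beta\Big(\sum_i\rho_i-c(W)\Big)+\beta\sum_i(d_i-1)\rho_i\leqslant\beta\big(QZ_n^*-c(W)\big).$$
Averaging over $\theta$ gives $Z^{NF}\leqslant c(W)+\frac1Q\sum_i d_iy_i\leqslant\beta Z_n^*+(1-\beta/Q)c(W)$. It remains to use $c(W)\leqslant\alpha_0Z_n^*$. ■

**Theorem 2** The nonfixed destination MCARP can be approximated in polynomial time within $2+(1-2/Q)\alpha_0$ for $Q\geqslant2$, and its equal-demand case within $1+(1-1/Q)\alpha_0$ for $Q\geqslant1$.

**Remark 2** This is Theorem 1 of Ref. [14]. The condition $Q\geqslant2$ is implicit there, since for $Q=1$ the first ratio would be below 1 whenever $\alpha_0>1$. For $Q=1$ all demands are equal, and the second ratio shows that Algorithm 2 is exact.

## 5 Multi-Depot Rural Postman Problem

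Let $k=|D|$. Yu et al. [14] apply the theorem of Xu et al. [12] after contracting the required edges. Restoring these edges may double them, and a second algorithm compensates for this loss. The loss does not arise if the required edges are restored *before* the parities are corrected, as in the classical rural postman heuristic [7]. The analysis by the costliest forest edge is adapted from Ref. [12], and we give it in full.

Let $U$ consist of the depots and the ends of the required edges. Join any two vertices of $U$ by a new edge, called a *link*, whose cost is their distance in $G$. We consider multigraphs on $U$ made of required edges and links. Such a multigraph is *rooted* if each component contains a depot, *even* if all degrees are even, and a *$T$-join* if $T$ is its set of odd-degree vertices. In a connected graph with nonnegative costs, a cheapest $T$-join can be found in polynomial time for any set $T$ of even size [15].

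> **Algorithm 3** $FJ$ (forest and join)
>
> **Step 1:** Contract all required edges, identify the depots, and find a minimum spanning tree $S$ of links in the resulting graph. Let $F=R+S$, regarded as a multigraph on $U$.
>
> **Step 2:** Find a cheapest $T$-join $J$, where $T$ is the set of odd-degree vertices of $F$.
>
> **Step 3:** Output an Euler tour of each component of $F+J$, with links replaced by shortest paths in $G$.

The multigraph $F+J$ is rooted and even and contains $R$, so the output is feasible.

For the analysis, take an optimal solution and replace each maximal stretch of a route that serves nothing by a link, or by nothing if its ends coincide. This gives a rooted even multigraph $H$, consisting of $R$ and links, with $c(H)\leqslant Z^*$. Let $\lambda$ be the largest cost of a link in $S$, with $\lambda=0$ if $S$ is empty.

**Lemma 4** $c(F)\leqslant Z^*-\lambda$.

**Proof** This is clear if $S$ is empty. Otherwise, in the contracted graph of Step 1, the links of $H$ form a connected spanning even multigraph $H'$. Removing a costliest link from $S$ defines a cut. Some link $h$ of $H'$ crosses this cut, and $c(h)\geqslant\lambda$ by the minimality of $S$. An even multigraph has no bridge, so $H'-h$ is connected. Hence $c(S)\leqslant c(H')-\lambda$, and we add $c(R)$ to both sides. ■

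**Lemma 5** $c(J)\leqslant\min\{c(F),\ Z^*/2+(k-1)\lambda\}$.

**Proof** The first bound holds because $F$ is a $T$-join. For the second, start with $H$, which has at most $k$ components. While some link of $S$ joins two different components, add two copies of it. We obtain an even multigraph $K$ with $c(K)\leqslant Z^*+2(k-1)\lambda$.

No edge of $F$ joins different components of $K$, so each component of $K$ contains an even number of vertices of $T$. In each component that meets $T$, cut an Euler tour at one visit to each vertex of $T$. Color the segments alternately with two colors and keep the cheaper color. The kept segments form a $T$-join of cost at most $c(K)/2$. ■

By Lemmas 4 and 5,
$$Z^{FJ}\leqslant\min\Big\{2Z^*-2\lambda,\ \tfrac32Z^*+(k-2)\lambda\Big\}.$$
Let $k\geqslant2$. If $\lambda\geqslant Z^*/(2k)$, the first term is at most $(2-1/k)Z^*$. Otherwise the second term is. For $k=1$, the second term is at most $\frac32Z^*$. These ratios are below $2-1/(2k+1)$, so the following result implies Theorem 3 of Ref. [14].

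**Theorem 3** The MRPP with $k$ depots can be approximated in polynomial time within $2-1/k$ for $k\geqslant2$, and within $3/2$ for $k=1$.
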